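# ON THE ESTIMATION OF A SUPPORT CURVE WHEN DISTANCE IS MEASURED PERPENDICULARLY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a bivariate density that vanishes like $a\rho^\alpha\{1+O(\rho^\gamma)\}$ at distance $\rho$ from a support curve of Hölder smoothness $\tau>1$. Here $a$ and $\alpha>1$ are unknown functions of position on the curve, of smoothness at least $\max(2,\tau)$. Hall, Nussbaum and Stern obtained a minimax lower bound when $\rho$ is vertical displacement. We take $\rho$ to be distance to the nearest point of the curve, and determine the pointwise minimax rate up to logarithmic factors. It can differ from theirs by a power of sample size, in either direction. Over the whole class it is slower precisely when $\tau<1+\gamma/(\gamma+2)$, because a rough curve can conceal its peaks. On the other hand, variation of sharpness can help. If $\tau\ge2$, $\gamma>2\tau-1$, and $a,\alpha$ have smoothness $(\gamma+1)/2$, then where $\alpha'$ is bounded away from zero the rate is $n^{-(\gamma+1)/(\alpha+2\gamma+3)}$. This is faster than the vertical lower bound, does not depend on $\tau$, and approaches $n^{-1/2}$ as $\gamma$ increases.

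**KEYWORDS.** Convergence rate, distance function, eikonal equation, endpoint, minimum distance estimator, support.

**SHORT TITLE.** Perpendicular sharpness

**AMS SUBJECT CLASSIFICATION.** Primary 62G05, 62C20; Secondary 62G32.

## 1. INTRODUCTION

Suppose a univariate density equals $a\rho^\alpha\{1+O(\rho^\gamma)\}$ at distance $\rho$ from its endpoint, where $\alpha>1$. Hall (1982) showed that one can then improve on the sample maximum, by fitting the power law well inside the support and extrapolating outwards.

In the bivariate problem the endpoint becomes a curve $y=g(x)$, of smoothness $\tau$ say. Härdle, Park and Tsybakov (1995) found the optimal rate under a first-order condition on the density. Hall, Nussbaum and Stern (1997) imposed the second-order condition above, with $\rho=g(x)-y$, and let $a$ and $\alpha$ depend on $x$. They proved that no estimator of $g$ at a point converges faster than

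$$n^{-\tau(\gamma+1)/\{\tau(\alpha+2\gamma+1)+\gamma+1\}},\tag{1.1}$$

even if $a$ and $\alpha$ are known. They attained this rate for $\alpha>2$ and $1<\tau\le1+\gamma/(\gamma+2)$. Vertical displacement has remained the convention in frontier estimation; see for example Hall and Van Keilegom (2009), Girard, Guillou and Stupfler (2014), and Jirak, Meister and Reiss (2014).

When neither coordinate is a response, as in pattern recognition, Euclidean distance is the more natural choice. It is used by Brunel (2019) and by Vu, Bachoc and Pauwels (2019), but only in first-order conditions, which give no basis for extrapolation. Hall, Nussbaum and Stern themselves motivate their model by perpendicular distance, and note in passing that every non-tangential direction gives the same $\alpha$. That is true. We ask whether the choice also leaves the convergence rate unchanged.

It does not. We find the minimax exponent in the perpendicular model for all $\tau>1$, $\alpha>1$ and $\gamma>0$, when $a$ and $\alpha$ are unknown but sufficiently smooth. Two effects appear that are absent from the vertical model.

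The first is concealment. A narrow peak of a rough curve is not the nearest boundary point of any location deep inside the support, so deep data say nothing about it. This makes (1.1) unattainable over our class for $\tau<1+\gamma/(\gamma+2)$. Curiously, apart from its endpoint, that is the very range of $\tau$ in which Hall, Nussbaum and Stern attained it.

The second effect is favourable. If sharpness varies along the curve then the density at an interior location indicates which boundary point is nearest. It therefore carries information about the slope of the curve as well as its height. For $\tau\ge2$ and $\gamma>2\tau-1$, the curve can then be estimated as though it had smoothness $(\gamma+1)/2$, provided $a$ and $\alpha$ have that smoothness. In this range unknown, varying sharpness gives a faster rate than known, constant sharpness.

Concealment has a deterministic antecedent. Distance to a curve solves a Hamilton–Jacobi equation, and such equations lose information about their initial data; see Colombo and Perrollaz (2020) and Esteve and Zuazua (2020). We know of no earlier calculation of its cost in support estimation, and of no antecedent for the second effect. Our estimator is of minimum distance type, in the spirit of Yatracos (1985). Our lower bounds use the two-point Hellinger method (Donoho and Liu, 1991), as did those of Hall, Nussbaum and Stern.

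The model, the estimator and the upper bounds are given in Section 2. Section 3 establishes lower bounds that match them up to logarithmic factors. The upper bounds are proved in Section 4.

## 2. MAIN PROPERTIES OF THE ESTIMATOR

Section 2.1 defines the model and the estimator, Section 2.2 gives the convergence rates, and Section 2.3 lists some numerical values of the exponents. Throughout, $L=\log n$.

**2.1 METHODOLOGY.** Let $\lfloor\tau\rfloor$ be the largest integer strictly less than $\tau$. Write $\Lambda^\tau(C)$ for the class of functions on $\mathbb R$ whose derivatives of orders $0,\dots,\lfloor\tau\rfloor$ are bounded by $C$, the last being Hölder continuous with exponent $\tau-\lfloor\tau\rfloor$ and constant $C$.

For a point $z=(x,y)$ below the curve $y=g(x)$, let $\rho(z)$ be its Euclidean distance from the curve, and $\xi(z)$ the abscissa of the nearest point on the curve. That point is unique for almost every $z$. On and above the curve put $\rho=0$.

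Fix $\tau>1$, $\gamma>0$, $s\ge\max(2,\tau)$ and a large $C$. We observe $n$ independent points from a density $f$ which vanishes above the curve and satisfies, almost everywhere,

$$\big|f-a(\xi)\rho^{\alpha(\xi)}\big|\le C\rho^{\alpha(\xi)+\gamma}\quad\text{for }|x|\le3,\ 0<\rho\le C^{-1},\tag{2.1}$$

where

$$g\in\Lambda^\tau(C),\qquad A\equiv\log a\in\Lambda^s(C),\qquad\alpha\in\Lambda^s(C),\qquad\alpha\ge1+C^{-1}.\tag{2.2}$$

Let $\mathcal F$ be the class of these densities. We say that *the sharpness varies at $x$* if $|\alpha'(x)|\ge C^{-1}$, or if $\alpha$ is a constant function and $|A'(x)|\ge C^{-1}$.

A *cell* is a set of the form

$$B=\{(t,p(t))+vN:\ t\in I,\ v\in I'\},$$

where $p$ is a polynomial of degree at most $\lfloor\tau\rfloor$, $N\in\mathbb R^2$, and $I,I'$ are compact intervals. Let $P_n$ be the empirical measure and $P_f$ the law with density $f$, and put

$$\Delta_n(f)=\sup_B\big|P_n(B)^{1/2}-P_f(B)^{1/2}\big|.$$

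To ensure measurability, the supremum is taken over cells with rational parameters.

Fix a sequence in $\mathcal F$ that is dense in $\mathcal F$ for total variation distance. Let $\hat f$ be its first member satisfying $\Delta_n(\hat f)\le Ln^{-1/2}$, or simply its first member if none does. Our estimator $\hat g$ is the support curve of $\hat f$. It depends on $\tau,\gamma,s,C$, but requires no further knowledge of $a$ or $\alpha$.

**2.2 THEORETICAL RESULTS.** Put $e_1=1/(\gamma+1)$ and $e_2=(2-\tau)/\tau$. With $\alpha=\alpha(x)$, define

$$\begin{aligned}\kappa_1&=2+\tau^{-1}+(\alpha-1)e_1,&\qquad\kappa_2&=2+\tau^{-1}+(\alpha-1)e_2,\\ \kappa_3&=2+(\alpha+1)e_1,&\kappa_4&=3\tau^{-1}+(\alpha+1)e_2,\end{aligned}$$

$$\kappa(x)=\max(\kappa_1,\kappa_2),\qquad\kappa^*(x)=\max\{\min(\kappa_1,\kappa_3),\ \min(\kappa_2,\kappa_4)\}.$$

The rate (1.1) is $n^{-1/\kappa_1}$. Since $\kappa_3-\kappa_1=2e_1-\tau^{-1}$ and $\kappa_4-\kappa_2=2(2e_2-\tau^{-1})$, we have

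$$\kappa^*=\max(\kappa_3,\kappa_4)<\kappa\quad\text{if }\tau>\tfrac32\text{ and }\gamma>2\tau-1;\qquad\kappa^*=\kappa\quad\text{otherwise}.\tag{2.3}$$

**Theorem 2.1.** *There is a constant $K$, depending only on $\tau,\gamma,s,C$, such that for all large $n$ and every $f\in\mathcal F$ the following hold with probability at least $1-n^{-1}$.*

*(a) For all $x\in[-1,1]$,*
$$|\hat g(x)-g(x)|\le L^Kn^{-1/\kappa(x)}.$$

*(b) If in addition $s\ge(\gamma+1)/2$, then for all $x\in[-1,1]$ at which the sharpness varies,*
$$|\hat g(x)-g(x)|\le L^Kn^{-1/\kappa^*(x)}.$$

Theorem 3.1 will show that neither exponent can be improved. The next two remarks explain the exponents informally.

**Remark 2.1:** *Concealment.* Near a peak of the form $-|x|^\tau$, with $\tau<2$, the normals at $\pm h$ meet at a depth of order $h^{2-\tau}$. Raising the intervening arc by $\delta=h^\tau$ has no effect beyond that depth, which is $\delta^{e_2}$. The remainder in (2.1) hides the same change only beyond depth $\delta^{e_1}$. Concealment is the stronger restriction when $e_2>e_1$. Thus $\kappa>\kappa_1$ if and only if $\tau<1+\gamma/(\gamma+2)$.

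**Remark 2.2:** *The benefit of varying sharpness.* Perturb a horizontal boundary by a small function $D$. To first order, the log-density at depth $v$ changes by

$$\alpha D(x)/v-\{A'(x)+\alpha'(x)\log v\}\,v\,D'(x).$$

The second term is absent from the vertical model. It dominates the first on horizontal scales shorter than about $v^2$. Data at depth $v$ can therefore be pooled over a window of that width, even when $g$ is too rough to justify so wide a window by itself. For $\tau\ge2$, the outcome is that $n^{-1/\kappa^*}$ equals (1.1) with $\tau$ replaced by $\max\{\tau,(\gamma+1)/2\}$.

**Remark 2.3:** *Nearly parametric rates.* Suppose the remainder in (2.1) vanishes, and $A,\alpha$ have bounded derivatives of all orders. Then $\gamma$ may be taken arbitrarily large. If $\tau\ge2-(\alpha+3)^{-1}$ then $\kappa_4\le2$. In that case, at points where the sharpness varies, the rate $n^{-1/2+\varepsilon}$ is attainable for every $\varepsilon>0$. By contrast, (1.1) is always slower than $n^{-\tau/(2\tau+1)}$.

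**Remark 2.4:** *Smoothness of $a$ and $\alpha$.* The conditions $s\ge\tau$ and $s\ge(\gamma+1)/2$ are used only to approximate the term $R_1$ in (4.8). If $a$ and $\alpha$ are known, and $\hat f$ is chosen from the corresponding subclass, that term vanishes. Both parts of the theorem then hold with $s=2$.

**Remark 2.5:** *Limitations.* We have not determined the optimal logarithmic factors, or considered adaptation to $\tau$ and $\gamma$. Nor do we offer an efficient algorithm for computing $\hat g$.

**2.3 NUMERICAL VALUES.** The table gives rate exponents for $\alpha=3$. The first-order exponent is that of Härdle, Park and Tsybakov (1995), namely $1/(\alpha+1+\tau^{-1})$. It is always smaller than $1/\kappa$. In the four rows, $\kappa^*$ equals $\kappa_1,\kappa_2,\kappa_3,\kappa_4$ respectively.

| $\tau$ | $\gamma$ | First order | Vertical bound, $1/\kappa_1$ | Perpendicular, $1/\kappa$ | Varying sharpness, $1/\kappa^*$ |
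|---|---|---|---|---|---|
| 2 | 1 | 0.222 | 0.286 | 0.286 | 0.286 |
| 1.25 | 2 | 0.208 | 0.288 | 0.250 | 0.250 |
| 2 | 9 | 0.222 | 0.370 | 0.370 | 0.417 |
| 1.6 | 9 | 0.216 | 0.354 | 0.320 | 0.348 |

## 3. BEST POSSIBLE CONVERGENCE RATES

Fix functions $a$ and $\alpha$ satisfying (2.2) for some constant. Let $\mathcal F(a,\alpha)$ be the subclass of $\mathcal F$ having these functions, which may therefore be regarded as known.

**Theorem 3.1.** *If $C$ is sufficiently large then, for some $K$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{f\in\mathcal F(a,\alpha)}P\big\{|\tilde g(0)-g(0)|\ge L^{-K}n^{-1/\kappa^*(0)}\big\}\ge\tfrac12,$$

*where the infimum is over all estimators. If $a$ and $\alpha$ are constant near $0$, the same holds with $\kappa(0)$ in place of $\kappa^*(0)$.*

**Remark 3.1:** Fix the value of $\alpha(0)$ and take $C$ large. Up to logarithmic factors, the minimax rate for estimating $g(0)$ over $\mathcal F$ is then $n^{-1/\kappa(0)}$. When $s\ge(\gamma+1)/2$, the minimax rate over densities whose sharpness varies at $0$ is $n^{-1/\kappa^*(0)}$.

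**Remark 3.2:** The densities in Lemma 3.3 have no remainder term. Since $\min(\kappa_2,\kappa_4)>2$ when $\tau<2-(\alpha+3)^{-1}$, the threshold in Remark 2.3 is exact.

In this section $K$ and $c$ are generic positive constants, and $\alpha$ without an argument means $\alpha(0)$. Let $n^{-1}\le\delta\le n^{-c}$ and $h=\delta^{1/\tau}$. Let $\varphi$ be a smooth function supported in $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. Given a fixed curve $g_0$ and a width $k\in[h,n^{-c}]$, put

$$g_1(x)=g_0(x)+\delta\varphi(x/k).$$

The perturbation has bounded Hölder norm of order $\tau$. Define $\rho_i,\xi_i$ from $g_i$. Put $\ell_i=a(\xi_i)\rho_i^{\alpha(\xi_i)}$ below that curve, and $\ell_i=0$ elsewhere. Then $0\le\rho_1-\rho_0\le\delta$, and

$$|\log(\ell_1/\ell_0)|\le K\big(\delta/\rho_0+L|\xi_1-\xi_0|\big)\quad\text{when }\delta\le\rho_0\le1.\tag{3.1}$$

The second term is absent if $a$ and $\alpha$ are constant between $\xi_0$ and $\xi_1$. If $|\xi_0|\ge k$, the nearest point on the lower curve also lies on the upper curve. Hence

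$$\ell_1=\ell_0\quad\text{almost everywhere on }\{\rho_0>0,\ |\xi_0|\ge k\}.\tag{3.2}$$

Choose $c_0\in(0,1)$ so small that $\ell_0$ has integral at most $\frac12$ over $U=\{|x|\le3,\ \rho_0\le c_0\}$, and take $C\ge1/c_0$. Let $V$ be a fixed unit square far below the curve. Define the density $f_0$ to equal $\ell_0$ on $U$, a constant on $V$, and zero elsewhere.

Given a depth $\epsilon\in[\delta,n^{-c}]$, obtain $f_1$ from $f_0$ by substituting $\ell_1$ on

$$W=\{|x|\le k,\ 0<\rho_1\le\epsilon\}$$

and adjusting the constant on $V$. Let $H$ denote Hellinger distance.

**Lemma 3.1.** *If $|\xi_1-\xi_0|\le\zeta\le L^{-1}$ on $W\cap\{\rho_0\ge\delta\}$, then*

$$H^2(f_0,f_1)\le Kk\big(\delta^2\epsilon^{\alpha-1}+L^2\zeta^2\epsilon^{\alpha+1}\big).$$

*If $a$ and $\alpha$ are constant near $0$, both the hypothesis and the second term may be omitted.*

**Proof.** On $W$ the exponents $\alpha(\xi_i)$ equal $\alpha+O(n^{-c})$. The part of $W$ where $\rho_0<\delta$ therefore has mass at most $Kk\delta^{\alpha+1}\le Kk\delta^2\epsilon^{\alpha-1}$ under either density. On the rest of $W$, (3.1) gives

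$$(\ell_1^{1/2}-\ell_0^{1/2})^2\le K\rho_0^\alpha\,(\delta^2\rho_0^{-2}+L^2\zeta^2).$$

Since $\rho_0$ is comparable to $g_0(x)-y$ and $\alpha>1$, integration gives the stated bound for the contribution of $W$. By the Cauchy–Schwarz inequality, the square of the mass transferred from $V$ obeys the same bound. So does the contribution of $V$, since $f_0\ge\frac12$ there. ∎

**Lemma 3.2.** *Let $g_0=0$. Then $k$ and $\epsilon$ can be chosen so that $f_0,f_1\in\mathcal F(a,\alpha)$ and $H^2(f_0,f_1)\le L^K\delta^{\min(\kappa_1,\kappa_3)}$. If $a$ and $\alpha$ are constant near $0$, the exponent may be replaced by $\kappa_1$.*

**Proof.** Take $\epsilon=(L^2\delta)^{e_1}$ and $k=\max(h,\epsilon^2)$. Here $\xi_0=x$, and

$$|\xi_1-x|\le\rho_1\sup|g_1'|\le K\rho_1\delta/k.$$

Lemma 3.1 applies with $\zeta=K\delta/\epsilon$. It gives $H^2\le KL^2k\delta^2\epsilon^{\alpha-1}$, which is the required bound.

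By (3.2), condition (2.1) for $f_1$ needs checking only where $|x|<k$ and $\epsilon<\rho_1\le C^{-1}$. There $f_1=\ell_0$, and by (3.1),

$$\rho_1^{-\gamma}|\log(\ell_0/\ell_1)|\le K\big(L^{-2}+L\rho_1^{1-\gamma}\delta/k\big).$$

The last term in parentheses is at most $L^{-1}$ if $\gamma\ge1$, and at most $L\delta/h$ if $\gamma<1$. The right side thus tends to zero, which proves (2.1). In the locally constant case the terms involving $\xi_1-\xi_0$ disappear, and we take $k=h$ instead. ∎

**Lemma 3.3.** *Let $\tau<2$, and let $g_0\in\Lambda^\tau(K)$ be even and equal to $-|x|^\tau$ on $[-1,1]$. Then the conclusions of Lemma 3.2 hold with $(\kappa_2,\kappa_4)$ in place of $(\kappa_1,\kappa_3)$.*

**Proof.** Take $k=h$. For a point below $g_0$ we have $x\xi_0\ge0$, since otherwise the reflection of its nearest point would be nearer still. If $0<\xi_0\le h$, then

$$0\le x=\xi_0-\rho_0\,\tau\xi_0^{\tau-1}\{1+g_0'(\xi_0)^2\}^{-1/2}.$$

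Hence $x\le h$ and $\rho_0\le Kh^{2-\tau}$. Negative $\xi_0$ is treated by symmetry, and $\xi_0=0$ occurs only on a null set.

Take $\epsilon$ to be a large multiple of $h^{2-\tau}$. Then $W$ contains these points and those between the two curves. By (3.2), $\ell_1=\ell_0$ almost everywhere outside $W$. Thus $f_1$ satisfies (2.1) with no remainder.

On $W$, if $|\xi_i|>h$ then $|\xi_i|\le h+Kh^{2-\tau}|\xi_i|^{\tau-1}$. It follows that $|\xi_i|\le Kh$. Lemma 3.1 with $\zeta=Kh$ gives

$$H^2\le K(\delta^{\kappa_2}+L^2\delta^{\kappa_4}),$$

and the second term is absent in the locally constant case. ∎

To prove Theorem 3.1, use whichever lemma gives the larger exponent. For $\tau\ge2$ Lemma 3.2 suffices, since then $\kappa_2<\kappa_1$ and $\kappa_4<2$. Take $\delta=2L^{-K}n^{-1/\kappa^*(0)}$ with $K$ large, replacing $\kappa^*$ by $\kappa$ in the locally constant case. Then $nH^2(f_0,f_1)\to0$, so the total variation distance between the two laws of the sample tends to zero. Since $g_1(0)-g_0(0)=\delta$, the theorem follows.

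## 4. PROOF OF THEOREM 2.1

From now on $K$, $c$ and the constants implied by $O(\cdot)$ depend only on $\tau,\gamma,s,C$. We take $n$ large, and identities involving nearest points are understood almost everywhere.

The plan is to study a weighted average of the difference between the true and fitted distance functions. Geometry shows that this average is as large as the error in $\hat g$. Agreement of the cell probabilities shows that it is smaller, unless the error obeys the stated bound.

*Step 1: Reduction to a deterministic problem.* The cells form a semialgebraic family, and hence a Vapnik–Chervonenkis class. The largest number $M$ of subsets that they cut from $2n$ points is therefore at most $n^K$. The relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) state that, with probability at least $1-2\varepsilon$, all cells satisfy

$$|P_n(B)-P_f(B)|\le2\big[\max\{P_n(B),P_f(B)\}\,n^{-1}\log(4M/\varepsilon)\big]^{1/2}.$$

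Thus $\Delta_n(f)\le K(L/n)^{1/2}$ with probability at least $1-n^{-1}$. Since $|\Delta_n(f)-\Delta_n(f')|\le(\int|f-f'|)^{1/2}$, some member of our dense sequence then meets the criterion defining $\hat f$. On this event $f_0=f$ and $f_1=\hat f$ satisfy

$$\big|P_{f_1}(B)^{1/2}-P_{f_0}(B)^{1/2}\big|\le2Ln^{-1/2}.\tag{4.1}$$

By continuity this extends to the cells with real parameters used below. The rest of the proof uses only (4.1) and the fact that $f_0,f_1\in\mathcal F$. Subscripts refer to these two densities, and $D=g_1-g_0$.

**Lemma 4.1.** *On $[-\frac32,\frac32]$ we have $|D|+|A_1-A_0|+|\alpha_1-\alpha_0|\le n^{-c}$.*

**Proof.** Suppose $|D(x)|=v$ for some $|x|\le2$. Both curves are Lipschitz, so between them lies a square of side $cv$ on which one density vanishes and the other exceeds $cv^C$. By (4.1), $v^{C+2}\le KL^2/n$.

Now let $u=n^{-c_1}$, with $c_1>0$ so small that $|D|\le u^2$ on $[-2,2]$ and $u^{C+4}\ge n^{-1/2}$. For $|x|\le\frac32$, let $B$ be the square of side $u^2$ whose centre has abscissa $x$ and $\rho_0=u$. On $B$ we have $\rho_i=u+O(u^2)$ and $\xi_i=x+O(u)$. Hence

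$$P_{f_i}(B)=u^4a_i(x)u^{\alpha_i(x)}\{1+O(n^{-c})\}\ge cn^{-1/2}.$$

By (4.1), $(A_1-A_0)(x)+(\alpha_1-\alpha_0)(x)\log u=O(n^{-c})$. The same holds with $2u$ in place of $u$, and the two relations give the result. ∎

Fix $x_*\in[-1,1]$. Since $\kappa\ge\kappa^*>2$, we may assume that $|D(x_*)|\ge n^{-1/2}$. Let $x_0$ maximize $|D(x)|\exp(-L^2|x-x_*|)$, and put $\delta=|D(x_0)|$. Then $\delta\ge|D(x_*)|$ and $|x_0-x_*|\le L^{-1}$. The rates at $x_0$ and at $x_*$ therefore differ by bounded factors.

Move the origin to $(x_0,g_0(x_0))$, write $\alpha=\alpha_0(0)$, and evaluate all exponents at this $\alpha$. It suffices to prove

$$n\delta^{\kappa}\le L^K\ \text{ for part (a)},\qquad n\delta^{\kappa^*}\le L^K\ \text{ for part (b)}.\tag{4.2}$$

We have $n^{-1/2}\le\delta\le n^{-c}$, and $|D|\le2\delta$ for $|x|\le\frac12L^{-2}$. Put

$$h=\delta^{1/\tau},\qquad\sigma=\min(\tau,2),\qquad m=g_0'(0).$$

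On an interval of length $h$, $D$ is within $K\delta$ of its Taylor polynomial. Markov's inequality for polynomials therefore gives, for $|x|\le\frac14L^{-2}$,

$$|D'(x)|\le K\delta/h,\qquad|g_i'(x)-m|\le K(|x|+h)^{\sigma-1}.\tag{4.3}$$

*Step 2: Geometry of the distance functions.* Put

$$\epsilon=(\delta/L)^{e_1},\qquad u_0=\min(\epsilon,\ h^{2-\sigma}/L).$$

Call a pair $(r,u)$ *admissible* if

$$u_0/8\le u\le\min(\epsilon,\ r^{2-\sigma}/L),\quad\text{and either }r=h\text{ or }h\le r\le u^2/L^2.\tag{4.4}$$

Widths $r>h$ are allowed only in part (b). Write $\eta=\delta/u$. Every admissible pair satisfies

$$\max(r,\,u,\,\eta,\,\delta/r)\le n^{-c},\qquad u^\gamma\le\eta/L,\qquad r^s\le\delta.\tag{4.5}$$

Let $\omega=(1+m^2)^{-1/2}$, $T=(1,m)$ and $N=\omega(m,-1)$. The *box* $(r,u)$ is the cell

$$z=(t,p(t))+vN,\qquad|t|\le r,\quad u\le v\le2u.$$

If $r\le u$ we take $p(t)=mt$ and call the box *flat*. Otherwise $r=h$, and $p$ is the Taylor polynomial of $g_0$ at $0$ of degree $\lfloor\tau\rfloor$. The map $(t,v)\mapsto z$ is injective, because $z\cdot T=t+mp(t)$ is increasing. Its Jacobian has modulus $j=\omega\{1+mp'(t)\}=\omega^{-1}+O(n^{-c})$, which is constant on a flat box.

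We regard functions on the box as functions of $(\bar t,\bar v)=(t/r,v/u)$ on $\Omega=(-1,1)\times(1,2)$. Write

$$\langle\psi,Z\rangle=\int_\Omega\psi Z,\qquad\|\psi\|=\|\psi\|_\infty+\int_\Omega|\nabla\psi|,$$

the last integral being total variation in the variables $(\bar t,\bar v)$. The norm $\|\cdot\|$ is submultiplicative. Composition with a Lipschitz function multiplies total variation by at most the Lipschitz constant.

Put $w=\rho_1-\rho_0$ and $\tilde\rho=(\rho_0+\rho_1)/2$.

**Lemma 4.2.** *The following hold on an admissible box.*

*(i) $\rho_i=v\{1+O(n^{-c})\}$, $\ |\xi_i-t|\le Kr/L$, and $|w|\le2\delta$.*

*(ii) If $r=h$, then $w=\omega D(t)+O(\delta/L)$ and $|\xi_1-\xi_0|\le K\delta(1+u/h)$.*

*(iii) If the box is flat, then $\|\xi_i\|\le Kr$, $\ \|\rho_i/u\|\le K$, and $\partial_vw=-\beta\,\partial_tw$, where*

$$\|\beta\|\le Kr/u,\qquad\|\beta\|_\infty\le Kr^{\sigma-1}\le Kr/(Lu).$$

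**Proof.** (i) Let $b=\max_i\sup_{|t|\le r}|p(t)-g_i(t)|$. Then $b\le Kr^\sigma$ on a flat box, and $b\le K\delta$ otherwise. In both cases $b\le n^{-c}\min(r,u)$.

The point $(t,g_i(t))$ is within $3u$ of $z$, so $|\xi_i-t|\le6u$. By (4.3), over this range of abscissae the curve stays within $n^{-c}u$ of the line through $(t,p(t))$ with slope $m$. Hence $z$ lies below the curve, and the estimate of $\rho_i$ holds.

The segment from $z$ to its nearest point $\pi_i=(\xi_i,g_i(\xi_i))$ is normal to the curve. That is,

$$t-\xi_i+g_i'(\xi_i)\{p(t)-g_i(\xi_i)\}+\omega v\{m-g_i'(\xi_i)\}=0.$$

The mean value theorem and (4.3) now give

$$|\xi_i-t|\le K\{b+u(r+|\xi_i|)^{\sigma-1}\}.\tag{4.6}$$

By (4.4), $u(r+|\xi_i|)^{\sigma-1}\le(r+|\xi_i|)/L$, and so $|\xi_i-t|\le Kr/L$. Moving either nearest point vertically to the other curve shows that $|w|\le2\delta$.

(ii) Apply the same comparison to squared distances. With $\tilde g=(g_0+g_1)/2$, it gives

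$$D(\xi_1)\{\tilde g(\xi_1)-y\}\le\tilde\rho\,w\le D(\xi_0)\{\tilde g(\xi_0)-y\}.$$

Here $\tilde g(\xi_i)-y=\omega v\{1+O(n^{-c})\}$. Also $D(\xi_i)=D(t)+O(\delta/L)$, by (i) and (4.3). This proves the first assertion.

For $\tau\le2$ the second assertion follows from (4.6). For $\tau>2$, put $\Gamma_i(\xi)=\xi-x+g_i'(\xi)\{g_i(\xi)-y\}$, so that $\Gamma_i(\xi_i)=0$. Between $\xi_0$ and $\xi_1$ we have $\Gamma_0'\ge1-Ku\ge\frac12$ and $|\Gamma_1-\Gamma_0|\le K\delta(1+u/h)$. The assertion follows.

(iii) Following Asplund (1973), note that

$$\Phi_i(z)=\tfrac12(|z|^2-\rho_i^2)=\sup_\pi\big(z\cdot\pi-\tfrac12|\pi|^2\big),$$

where $\pi$ ranges over the curve. Thus $\Phi_i$ is convex, with gradient $\pi_i$. By (i), $\pi_i\cdot T=O(r)$ and $\pi_i\cdot N=O(r^\sigma)$. Since $ur^\sigma\le r^2$, the convex function $\Phi_i/r^2$ has bounded gradient on $\Omega$.

Its Hessian is a nonnegative definite matrix of measures. The diagonal entries have bounded mass, by integration along lines, and they dominate the off-diagonal entries. Therefore

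$$\|\pi_i\cdot T\|\le Kr,\qquad\|\pi_i\cdot N\|\le Kr^2/u\le Kr,$$

which gives $\|\xi_i\|\le Kr$. Since $r\le u$, the function $\rho_i/u$ is $K$-Lipschitz on $\Omega$.

Both distance functions solve the eikonal equation $\omega^2(\partial_t\rho_i)^2+(\partial_v\rho_i)^2=1$. Subtraction gives $\partial_vw=-\beta\partial_tw$, with $\beta=\omega^2\partial_t\tilde\rho/\partial_v\tilde\rho$. The functions

$$\partial_t\rho_i=(t|T|^2-\pi_i\cdot T)/\rho_i,\qquad\partial_v\rho_i=(v-\pi_i\cdot N)/\rho_i$$

have norms at most $Kr/u$ and $K$ respectively. The gradient of $\rho_i$ in $z$ is the inner unit normal at $\pi_i$. So by (4.3), $\partial_t\rho_i=O(r^{\sigma-1})$ and $\partial_v\rho_i=1+O(n^{-c})$. The bounds on $\beta$ follow. ∎

*Step 3: The ratio of the densities.* Define the noise level of a box by

$$\nu=L^2(nru^{\alpha+1})^{-1/2},$$

and put $F_i=A_i(\xi_i)+\alpha_i(\xi_i)\log\rho_i$. By (2.1) and Lemmas 4.1 and 4.2,

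$$f_i=e^{F_i}\{1+O(u^\gamma)\},\qquad e^{F_i}=a_0(0)v^\alpha\{1+O(n^{-c})\}.$$

Hence $\phi\equiv ju^{-\alpha}(f_1-f_0)$ is bounded, and

$$F_1-F_0=\phi/\Theta+O(\eta/L),\qquad\Theta=ju^{-\alpha}\int_0^1e^{(1-\theta)F_0+\theta F_1}\,d\theta.\tag{4.7}$$

On every admissible box, $\Theta=\omega^{-1}a_0(0)\bar v^\alpha\{1+O(n^{-c})\}$. On a flat box, Lemmas 4.1 and 4.2(iii) give $\|F_i-\alpha\log u\|\le K$, and so $\|1/\Theta\|\le K$.

**Lemma 4.3.** *On an admissible box, $|\langle\psi,\phi\rangle|\le K\nu\|\psi\|$ for every $\psi$.*

**Proof.** Each subrectangle $\Omega'$ of $\Omega$ corresponds to a cell. By (4.1),

$$\Big|\int_{\Omega'}\phi\Big|\le K(\nu/L)|\Omega'|^{1/2}.$$

Divide each side of $\Omega$ into $2^l$ equal parts, and let $\psi_l$ be the average of $\psi$ on each resulting rectangle. Poincaré's inequality gives $\int|\psi-\psi_l|\le K2^{-l}\|\psi\|$. Consequently

$$|\langle\psi_{l+1}-\psi_l,\phi\rangle|\le K(\nu/L)\,2^l\int|\psi_{l+1}-\psi_l|\le K(\nu/L)\|\psi\|.$$

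The same bound holds for $\langle\psi_0,\phi\rangle$. Sum over the $O(L)$ levels with $2^l\le n$. Since $\phi$ is bounded, the remainder is at most $Kn^{-1}\|\psi\|\le K\nu\|\psi\|$. ∎

Next write $F_1-F_0=R_1+R_2+R_3$, where

$$\begin{aligned}R_1&=(A_1-A_0)(\xi_1)+(\alpha_1-\alpha_0)(\xi_1)\log\rho_1,\\ R_2&=\alpha_0(\xi_1)\log(\rho_1/\rho_0),\\ R_3&=\lambda\cdot(\xi_1-\xi_0),\qquad\lambda=\int_0^1\{A_0'(\xi_\theta)+\alpha_0'(\xi_\theta)\log\rho_0\}\,d\theta,\end{aligned}\tag{4.8}$$

and $\xi_\theta=(1-\theta)\xi_0+\theta\xi_1$.

Let $Q_1$ and $Q_2$ be the Taylor polynomials at $0$, of degree $\lfloor s\rfloor$, of $A_1-A_0+(\alpha_1-\alpha_0)\log u$ and of $\alpha_1-\alpha_0$ respectively. Put

$$S=\eta+\sup_{|t|\le r}\{|Q_1(t)|+|Q_2(t)|\}.$$

By (4.5) the Taylor remainders are $O(Lr^s)=O(L\delta)=O(n^{-c}\eta)$. Lemma 4.2(i) and Markov's inequality give

$$R_1=Q_1(t)+Q_2(t)\log\bar v+O(S/L),\qquad R_2=\alpha w/v+O(\eta/L).\tag{4.9}$$

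In particular $|R_1|+|R_2|\le KS$.

To describe $R_3$, put

$$\lambda_0(v)=A_0'(0)+\alpha_0'(0)\log v,\qquad\lambda_*=\max_{u\le v\le2u}|\lambda_0(v)|.$$

Then $\lambda_*\le KL$ and $|\alpha_0'(0)|\le3\lambda_*$. Since $A_0'$ and $\alpha_0'$ are Lipschitz,

$$\lambda=\lambda_0(v)+O(Lr+n^{-c}\lambda_*).\tag{4.10}$$

The next lemma makes precise the sense in which varying sharpness reveals slope.

**Lemma 4.4.** *Suppose $(r,u)$ is admissible and*

$$\min_{u\le v\le2u}|\lambda_0(v)|\ge\tfrac12\lambda_*,\qquad\lambda_*>r/(Lu^2).\tag{4.11}$$

*Then the box is flat, and for every $\psi$,*

$$\lambda_*u\,|\langle\psi,\partial_tw\rangle|\le K(S\|\psi\|_\infty+\nu\|\psi\|),\tag{4.12}$$

$$\lambda_*u\,|\langle\psi,\partial_vw\rangle|\le K(r/u)(S/L+\nu)\|\psi\|,\tag{4.13}$$

$$\big|\langle\psi,\ R_3+\omega^2v\lambda_0(v)\,\partial_tw\rangle\big|\le K(S/L+\nu)\|\psi\|.\tag{4.14}$$

**Proof.** By (4.11), $r\le KL^2u^2\le u$ and $Lr\le n^{-c}\lambda_*$. So the box is flat, and (4.10) gives $\lambda=\lambda_0(v)\{1+O(n^{-c})\}$. Lemma 4.2(iii) gives $\|\lambda\|\le K(\lambda_*+Lr)\le K\lambda_*$.

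Since $\pi_i=z-\nabla(\rho_i^2/2)$, we have the exact identity

$$\xi_1-\xi_0=-\partial_x(\tilde\rho\,w).$$

Also $\partial_x=\omega^2\partial_t+\omega m\,\partial_v$ and $|w\,\partial_x\tilde\rho|\le2\delta$. Hence

$$R_3=-\mu\,\partial_tw+O(L\delta),\qquad\mu=\lambda\tilde\rho\,(\omega^2-\omega m\beta).$$

Here $\mu=\omega^2v\lambda_0(v)\{1+O(n^{-c})\}$, $\ \|\mu\|\le K\lambda_*u$, and $\|1/\mu\|\le K/(\lambda_*u)$. By (4.7) and (4.9),

$$\partial_tw=-\phi/(\mu\Theta)+O\{S/(\lambda_*u)\}.$$

Lemma 4.3 now gives (4.12). For (4.13), apply (4.12) to $\beta\psi$. For (4.14), apply it to $\psi\{\mu-\omega^2v\lambda_0(v)\}/(\lambda_*u)$, whose supremum is at most $n^{-c}\|\psi\|$ and whose norm is at most $K\|\psi\|$. ∎

*Step 4: Elimination of the nuisance terms.* The functions

$$1,\qquad\log\bar v,\qquad1/\bar v,\qquad\bar v,\qquad\bar v\log\bar v$$

are linearly independent on $(1,2)$. Choose smooth $\chi_1,\chi_2,\chi_3$, compactly supported in $(1,2)$, such that $\chi_l$ integrates to one against the $l$th of these functions and to zero against the other four.

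Choose also a smooth kernel $\varphi_0$, compactly supported in $(-1,1)$, with integral one and vanishing moments of orders $1,\dots,\lfloor\tau\rfloor$. By shrinking its support we may arrange that $\int|\bar t|^\tau|\varphi_0|\le1/(4C)$. Define

$$J(r,u)=\langle\psi^\circ,w\rangle,\qquad\psi^\circ=\varphi_0(\bar t)\,\chi_3(\bar v)/\bar v.$$

Taylor's theorem gives $|\int\varphi_0(\bar t)D(h\bar t)\,d\bar t-D(0)|\le\delta/2$. So by Lemma 4.2(ii),

$$|J(h,u)|\ge\omega\delta/3\quad\text{for every admissible }(h,u).\tag{4.15}$$

**Lemma 4.5.** *Suppose $(r,u)$ is admissible and $\nu\le\eta/L$. Suppose also that either (4.11) holds, or $r=h$ and $\lambda_*\le h/(Lu^2)$. Then*

$$S\le K\eta,\qquad|J(r,u)|\le K\delta/L.$$

**Proof.** Let $\psi=\varphi(\bar t)\chi_l(\bar v)$, where $\varphi$ is any fixed smooth function compactly supported in $(-1,1)$. We first show that

$$\langle\psi,R_1+R_2\rangle=O(S/L).\tag{4.16}$$

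Suppose $r=h$ and $\lambda_*\le h/(Lu^2)$. By (4.10) and Lemma 4.2(ii),

$$|R_3|\le K(\lambda_*+Lh)\,\delta(1+u/h)\le K\eta/L.$$

Thus $|F_1-F_0|\le KS$. We may therefore replace $\Theta$ in (4.7) by $\omega^{-1}a_0(0)\bar v^\alpha$, with error $O(S/L)$. Lemma 4.3 gives $\langle\psi,F_1-F_0\rangle=O(S/L)$, and (4.16) follows.

Suppose instead that (4.11) holds. The box is flat, so (4.7) and Lemma 4.3 give the same bound for $\langle\psi,F_1-F_0\rangle$ directly. Since $\chi_l$ annihilates $\bar v$ and $\bar v\log\bar v$, we can write

$$v\lambda_0(v)\chi_l(\bar v)=\lambda_*u\,X'(\bar v),$$

where $X$ is compactly supported in $(1,2)$ and $|X'|\le K$. Two integrations by parts give

$$\langle\varphi X',\partial_tw\rangle=(u/r)\langle\varphi'X,\partial_vw\rangle.$$

By (4.13) and (4.14), $\langle\psi,R_3\rangle=O(S/L)$. This proves (4.16) in the second case too.

Now insert (4.9) in (4.16). Take $l=1,2$, and let $\varphi$ run through a fixed system dual to $1,\bar t,\dots,\bar t^{\lfloor s\rfloor}$. Since $R_2=O(\eta)$, every coefficient of $Q_1(r\bar t)$ and $Q_2(r\bar t)$ is $O(\eta+S/L)$. Hence $S\le K(\eta+S/L)$, and so $S\le K\eta$.

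Finally, taking $l=3$ and $\varphi=\varphi_0$ gives $\alpha J(r,u)/u=O(\eta/L)$. ∎

*Step 5: Completion of the proof.* We treat the two parts of (4.2) in turn.

*Part (a).* The function $\lambda_0$ is affine in $\log v$. So the first inequality in (4.11) holds for at least one of $u=u_0$ and $u=u_0/8$. Take that $u$, and $r=h$. This pair is admissible and satisfies one of the two alternatives in Lemma 4.5. Moreover,

$$(\nu/\eta)^2=L^4/(nh\delta^2u^{\alpha-1})\le L^K/(n\delta^\kappa).$$

If $n\delta^\kappa$ exceeded a sufficiently large power of $L$, we would have $\nu\le\eta/L$. Lemma 4.5 would then contradict (4.15). This proves part (a).

*Part (b).* By (2.3) and part (a), we may assume that $\tau>\frac32$ and $\gamma>2\tau-1$. Then $\kappa^*=\max(\kappa_3,\kappa_4)$. Suppose that $n\delta^{\kappa^*}$ exceeds a sufficiently large power of $L$.

Put $k=\epsilon^2/L^2$. We join the narrow box $(h,u_0)$ to the wide box $(k,\epsilon)$ by the path

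$$(r,u)=\big(h^{1-\theta}k^\theta,\ u_0^{1-\theta}\epsilon^\theta\big),\qquad0\le\theta\le1.$$

Since $2e_1<1/\tau$ and $2(2-\sigma)<1$, both endpoints satisfy

$$h\le r\le u^2/L^2,\qquad u_0\le u\le\min(\epsilon,\ r^{2-\sigma}/L).$$

These constraints are linear in $(\log r,\log u)$. Hence every box on the path is admissible and flat.

The sharpness varies at $x_*$, which is within $L^{-1}$ of our origin. So either $|\alpha_0'(0)|\ge1/(2C)$, or $\alpha_0'(0)=0$ and $|A_0'(0)|\ge1/(2C)$. In both cases $\lambda_*\ge c$, and (4.11) holds along the whole path.

We next bound the noise. At $\theta=1$,

$$(\nu/\eta)^2=L^6/(n\delta^2\epsilon^{\alpha+1})\le L^K/(n\delta^{\kappa_3}),$$

so that $\nu\le\eta/L$ there. We claim that

$$r\nu/u=L^2\{r/(nu^{\alpha+3})\}^{1/2}\le\delta/L^2\quad\text{for }0\le\theta\le1.\tag{4.17}$$

By log-linearity it is enough to check the endpoints. At $\theta=1$ the claim follows from $\nu\le\eta/L$. If $u_0=\epsilon$, the left side is smaller at $\theta=0$ than at $\theta=1$. Otherwise $\tau<2$ and $u_0=h^{2-\tau}/L$, and at $\theta=0$,

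$$\{r\nu/(u\delta)\}^2\le L^Kn^{-1}h^{1-2\tau-(2-\tau)(\alpha+3)}=L^K/(n\delta^{\kappa_4}).$$

This proves (4.17).

Lemma 4.5 applies to the wide box. It gives $S\le K\delta/\epsilon$ there, and

$$|J(k,\epsilon)|\le K\delta/L.\tag{4.18}$$

Changing the depth from $\epsilon$ to $u$ leaves $Q_2$ unaltered and adds $Q_2\log(u/\epsilon)$ to $Q_1$. Since $r\le k$, every box on the path therefore has

$$S\le\delta/u+K\{1+\log(\epsilon/u)\}\,\delta/\epsilon\le K\delta/u.$$

All boxes on the path share the coordinates $(t,v)$, and $w$ is Lipschitz. Hence

$$\frac{dJ}{d\theta}=\log(k/h)\;r\,\langle\bar t\psi^\circ,\partial_tw\rangle+\log(\epsilon/u_0)\;u\,\langle\bar v\psi^\circ,\partial_vw\rangle.$$

By (4.12), (4.13) and (4.17),

$$|dJ/d\theta|\le KL\,(r/u)\,(\delta/u+\nu)\le K\delta/L.$$

Together with (4.18), this gives $|J(h,u_0)|\le K\delta/L$, contradicting (4.15). Thus (4.2) holds, and Theorem 2.1 is proved. ∎
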